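# When Officers Investigate: Canonical Beliefs and a Reversal of the Outcome Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent causal framework for the outcome test represents police searches as a threshold rule in a scalar canonical belief, and uses hit rates to bound the share of minority searches caused by race. I ask what becomes of these objects when the officer is a Bayesian who chooses how long to investigate. The threshold rule survives, but the belief is miscalibrated by exactly the expected cost of investigating. I characterize the joint laws of belief and guilt that can arise. It follows that race-blind Bayesian officers can reproduce any finite table of search and hit rates that obeys the instrument inequalities, strictly ranks officers alike in both groups, and has all search rates below all hit rates. Outcomes become informative again when evidence arrives continuously, at a cost common to both groups, and nobody is searched on sight. The usual ordering of the tests is then reversed. An officer's average hit rates rank her standards correctly and sharply bound the share of searches due to taste, however the groups' risks differ. The marginal outcome test, applied to an officer with no taste for discrimination, flags whichever group is searched more often once investigated. With Brownian evidence and standards of at most one half, the tail of stop durations separates taste from arbitrary errors in prior beliefs.

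## 1 Introduction

A search comes at the end of an investigation. The officer asks questions, looks through the window, and runs a license. At each moment she can search, release the driver, or keep going. What she knows when she decides therefore depends on how much she wanted to search.

The main models of outcome tests for searches give the officer her information in advance. She sees a signal, forms a belief, and compares it with a standard. A familiar ordering of methods follows. Average hit rates are unreliable, because searched motorists clear the standard by amounts that vary with race. This is the inframarginality problem (Ayres, 2002). Hit rates at the margin of the decision are reliable, provided beliefs are accurate and an instrument is available (Arnold et al., 2018; Hull, 2021; Marx, 2022).

A recent article, which I call CF, places these tests in a nonparametric causal framework. It shows that nested search decisions can be summarized by a scalar *canonical belief*, and that the marginal test needs this belief to be calibrated. It then turns to the probability of necessity $\theta$, the share of searched minority motorists who would not have been searched if perceived as White. If $h_1<h_0$ are the minority and White hit rates, CF obtains the sharp bound

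$$\theta\ \ge\ 1-h_1/h_0, \tag{1}$$

building on Knox et al. (2020). Two assumptions support it. *No anti-White bias* says that being perceived as White never causes a search. *No pure inframarginality* says that motorists who would be searched under either perception have the same hit rate in both groups.

CF reads the canonical belief as the officer's subjective probability, and defends the two assumptions on empirical grounds. This leaves a question. If the officer is a flawless Bayesian who decides when to stop looking, is her canonical belief calibrated, and do the two assumptions hold?

Section 2 shows that the belief exists for any evidence process that admits optimal policies, and is calibrated only if she pays nothing for evidence. I determine exactly which miscalibrations can occur. They are so varied that, when searches are rare, outcomes alone cannot convict Bayesian officers of bias. Something must be assumed about how evidence arrives.

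Sections 3 and 4 study evidence that arrives gradually, at a cost common to both groups. If nobody is searched on sight, (1) holds for the taste-based component of $\theta$ without either of CF's assumptions. In the same model the marginal test fails, although the instrument is valid and the officer's posterior is accurate. Section 5 uses stop durations, in a Brownian version of the model, to distinguish taste from mistaken priors. Section 6 gives a numerical illustration.

Anwar and Fang (2015) showed for parole boards that continuous learning can remove inframarginality, and that idea is theirs. The characterization of beliefs, the connection to $\theta$, the formula for the failure of the marginal test, and the duration test are new as far as I know. Section 7.1 gives fuller credit.

## 2 Causal Model

Let $R\in\{0,1\}$ be race, with $1$ denoting the minority group, and write $P_r$ and $E_r$ for probability and expectation given $R=r$. Let $G\in\{0,1\}$ indicate that a search would find contraband. The analyst sees the decision $D\in\{0,1\}$ and the outcome $Y=DG$.

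The context $V$ includes all the evidence that would accumulate if the stop went on forever. By time $s$ the officer has seen the part $\mathcal F_s$, a right-continuous filtration. I call $\mathcal F_0$ the *first impression*. The joint law of $(R,V,G)$ is unrestricted. Perceiving race $r$, she holds the posterior

$$M^r_s=P_r(G=1\mid\mathcal F_s).$$

I fix right-continuous versions of $M^0$ and $M^1$ as functions of $V$, so both are defined for every motorist.

Investigating until time $s$ costs $C_s$, an adapted, right-continuous, nondecreasing process with $C_0=0$. A *policy* is a finite stopping time $\tau$ and an $\mathcal F_\tau$-measurable decision $D$. An officer with *standard* $t\in(0,1)$ maximizes

$$E_r\big[(G-t)D-C_\tau\big]. \tag{2}$$

I assume that a maximizer exists for every $t$, as it does in each example below. Officers are assigned at random and differ only in their standards $(t_0,t_1)$ for the two groups. A taste for discrimination means $t_1<t_0$.

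Write $q_r$ for the search rate, $h_r$ for the hit rate, and $g_r=q_rh_r$ for hits per stop. These always refer to a given officer, and may be conditioned on covariates known at the start of the stop.

### 2.1 The Belief of an Officer Who Investigates

Officers with different standards see different evidence, so it is not obvious that one scalar can summarize all their decisions. In the next result race is fixed and dropped from the notation.

**Proposition 1 (Canonical beliefs).**

*(i) There is an almost surely unique $B\in[0,1]$, determined by the evidence, such that every optimal policy at every standard $t$ satisfies*
$$1\{B>t\}\le D\le 1\{B\ge t\}\quad\text{a.s.}$$

*(ii) Every optimal policy satisfies $E[(G-B)D]=E[C_\tau]$. Moreover,*
$$E[B]=E[G]\qquad\text{and}\qquad E\big[(G-B)1\{B>t\}\big]\ge0\quad\text{for all }t\in[0,1]. \tag{3}$$
*We have $E[G\mid B]=B$ if and only if $E[C_\tau]=0$ at every standard that is not an atom of $B$.*

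*(iii) Conversely, every law of $(G,B)$ on $\{0,1\}\times[0,1]$ that satisfies (3) arises from some evidence process with $C_s=s$.*

**Proof.** See Appendix A.1. ∎

Part (i) derives the nesting condition that CF assumes. The canonical belief $B(r)$ is the highest standard at which the motorist would be searched when perceived as race $r$. The investigating officer thus belongs to CF's model. Officer assignment is also a monotone instrument for search.

Part (ii) shows that $B$ is not her posterior. It understates the guilt of the searched and overstates the guilt of the released, and the discrepancy equals the expected cost of the investigation. CF's definition of calibration implies $E[G\mid B]=B$. A Bayesian who pays for evidence therefore violates it.

Part (iii) says that (3) is the only restriction. In particular $E[G\mid B]$ need not increase in $B$, so a more lenient officer's additional searches can be *more* productive than the ones before them. With information fixed in advance, that pattern rules out accurate beliefs (Hull, 2021). Here it does not.

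### 2.2 What Outcomes Cannot Show

By part (i), officers with distinct, race-neutral standards cannot be ranked in opposite ways by their search rates in the two groups. This is the search-rate condition of Anwar and Fang (2006). The next result shows that hit rates can add nothing to it when searches are rare.

**Corollary 1.** *Consider officers $j=1,\dots,J$, and set $q_{r0}=g_{r0}=0$. Suppose that for both races and all $j$,*
$$q_{r,j-1}<q_{rj}\qquad\text{and}\qquad 0\le g_{rj}-g_{r,j-1}\le q_{rj}-q_{r,j-1}.$$
*Suppose also that every search rate in the table is below every hit rate. Then the table is generated by optimal Bayesian officers who use the same standard and the same policy for both races. In that model $C_s=s$, base rates are equal, and $\theta=0$.*

**Proof.** See Appendix A.2. ∎

The inequalities on $g$ are the usual implications of a monotone instrument with a binary outcome.

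Suppose, for example, that officers search between 1% and 5% of motorists and are ranked alike in both groups. Suppose every officer has a hit rate of 35% for White motorists and 25% for minority motorists. The average and marginal tests both report bias. Yet the data are consistent with race-blind officers who never make an error of inference.

## 3 Hit Rates Without Inframarginality

The examples behind Corollary 1 use evidence that arrives all at once after a wait. I now consider evidence that builds up during the stop. I begin with a description of behavior that does not require optimality.

**Definition 1 (Level rule).** An officer follows a *level rule* if, for each perceived race $r$, there are a level $u_r\in(0,1)$ and a finite stopping time $\zeta_r$ with the following property. She searches at $T_r=\inf\{s:M^r_s\ge u_r\}$ if $T_r\le\zeta_r$, and otherwise releases the motorist at $\zeta_r$.

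The time $\zeta_r$ at which she gives up is arbitrary. She may be more patient with either group, so anti-White searches can occur. She may also distort her posterior by any strictly increasing continuous function that depends on race, since that only changes $u_r$. Write $\operatorname{odds}(p)=p/(1-p)$.

**Proposition 2.** *Let an officer follow a level rule and search both groups with positive probability. Suppose that*

*(a) $M^0_s\le M^1_s$ for all $s$, $P_1$-almost surely; and*

*(b) $\operatorname{odds}(M^0_{T_0})\le K\operatorname{odds}(u_0)$ at every search of a White motorist, for some $K\ge1$.*

*Then*
$$\theta\ \ge\ 1-\frac{h_1}{h_0}\big\{h_0+K(1-h_0)\big\}. \tag{4}$$

**Proof.** See Appendix A.3. ∎

If $M^0$ is continuous and starts at or below $u_0$, then $K=1$ and (4) is CF's bound (1). In this setting the bound is Ville's (1939) inequality. A minority motorist is searched when suspicion stands, on average, at $h_1$. Had he been perceived as White, suspicion would have had to climb to $h_0$. A nonnegative martingale makes that climb with probability at most $h_1/h_0$.

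Condition (a) says that accurate statistical discrimination never favors the minority motorist. It holds with equality if race carries no information beyond what the officer sees. It does not restrict how the evidence is distributed in the two groups.

**Sensitivity analysis.** The constant $K$ measures how lumpy the evidence is. Condition (b) holds if no White motorist is searched on sight and no single clue multiplies the odds of guilt by more than $K$. The bound is positive exactly when $K<\operatorname{odds}(h_0)/\operatorname{odds}(h_1)$. It coincides with the hit-rate branch of CF's sensitivity bound at $\eta=0$ and $1-\rho=1/\{h_0+K(1-h_0)\}$. This gives CF's parameter $\rho$ a behavioral meaning.

### 3.1 Optimal Investigation

The following assumption makes a level rule optimal and ties the level to the standard.

**Assumption 1 (Gradual evidence).** Under each $P_r$, the posterior $M=M^r$ has continuous paths and converges to $G$. The cost is
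$$C_s=\tfrac12\int_0^s k(M)\,d\langle M\rangle,$$
where $k:(0,1)\to(0,\infty)$ is continuous, is not integrable at either endpoint, and is the same for both races.

**Example 1 (Brownian evidence).** The officer sees a first impression $W$, with $P_r(G=1\mid W)\in(0,1)$. She then observes $X_s=\mu Gs+Z_s$, where $\mu>0$ and $Z$ is a Brownian motion independent of $(R,W,G)$. Time costs $c>0$ per unit. Here $d\langle M\rangle=\mu^2M^2(1-M)^2ds$, so Assumption 1 holds with
$$k(p)=\frac{\kappa}{p^2(1-p)^2},\qquad \kappa=\frac{2c}{\mu^2}.$$

To isolate taste, consider the decision made with the minority belief $B(1)$ and the White standard, as in CF's direct effect. The *taste-based probability of necessity* is
$$\theta_T=P_1\big(B(1)<t_0\mid D=1\big).$$
I say that *nobody is searched on sight* if $M^r_0\le u(t_r)$, $P_r$-almost surely for both races, with $u$ defined in (5) below.

**Proposition 3.** *Let Assumption 1 hold.*

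*(i) For each $t$ there is a unique pair $0<\ell(t)<u(t)<1$ with*
$$\int_\ell^u k(p)\,dp=1,\qquad \int_\ell^u p\,k(p)\,dp=t. \tag{5}$$
*Both are strictly increasing in $t$. It is optimal to investigate while $\ell<M<u$, to search when $M\ge u$, and to release when $M\le\ell$. All optimal policies make the same decision almost surely.*

*(ii) Suppose both search rates are positive and nobody is searched on sight. Then $h_r=u(t_r)$, so $h_1<h_0$ if and only if $t_1<t_0$. In that case $\theta_T\ge1-h_1/h_0$. Otherwise $\theta_T=0$.*

*(iii) Suppose in addition that $M^0=M^1$ and $t_1\le t_0$. Then $\theta=\theta_T$ and there is no anti-White bias. There is also no pure inframarginality, whenever both groups contain always-searched motorists with positive probability.*

*(iv) The bound is sharp. Given any $q_0,q_1\in(0,1)$ and $0<h_1<h_0<1$, every value in $(1-h_1/h_0,\,1]$ equals $\theta=\theta_T$ in some instance of Example 1 that has those rates and satisfies the conditions of (iii).*

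**Proof.** See Appendix A.4. ∎

The barriers in (5) do not depend on the prior. A group that looks riskier at first sight reaches the upper barrier more often, but reaches it with the same probability of guilt. Differences in risk therefore move search rates and leave hit rates alone.

Part (ii) needs no condition on accurate statistical discrimination, in either direction. Part (iii) supplies a mechanism under which both of CF's assumptions hold exactly, however differently the two groups' first impressions are distributed.

The model also shows where those assumptions are fragile. A motorist searched on sight, because of an obvious odor for instance, can lie far above the barrier. The model restores CF's assumptions for searches that *follow* an investigation.

## 4 The Marginal Test Becomes a Benchmark Test

Suppose that officers have a continuum of standards. Let $q_r(t)$ and $g_r(t)$ be the search rate and hits per stop at standard $t$. A local instrumental variables design recovers the *marginal hit rate*
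$$m_r(t)=g_r'(t)/q_r'(t).$$
With information fixed in advance, $m_r(t)=t$. The marginal outcome test accordingly reports bias against minorities when $m_1(t_1)<m_0(t_0)$.

Call a stop *investigated* if $\ell<M_0<u$. Let $\sigma_r$ be the share of investigated stops of race $r$ that end in a search.

**Proposition 4.** *Let Assumption 1 hold and fix $t$. For each race, suppose that stops are investigated with positive probability and that $M^r_0$ has no atom at $\ell(t)$ or $u(t)$. Then $m_r=m_r(t)$ exists and*
$$\frac{m_r-\ell}{u-m_r}=\frac{k(u)}{k(\ell)}\cdot\frac{1-\sigma_r}{\sigma_r}. \tag{6}$$
*For an officer with $t_0=t_1=t$, therefore, $m_1<m_0$ if and only if $\sigma_1>\sigma_0$. If every stop is investigated, the marginal test reports bias against minorities exactly when $q_1>q_0$.*

**Proof.** See Appendix A.5. ∎

In the last case the marginal test gives the same verdict as a raw comparison of search rates. That is the benchmark test, whose vulnerability to confounding was the reason for using outcomes.

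To see why, relax the standard slightly. Both barriers fall, and two kinds of motorist are newly searched.

- Some came close to the upper barrier and would later have been cleared. Their probability of guilt is $\ell$, and their number is proportional to $\sigma_r$.
- Others would have been released, but are now held a little longer and go on to incriminate themselves. Their probability of guilt is $u$, and their number is proportional to $1-\sigma_r$.

The instrument averages over the two kinds, with weights that depend on the group's risk.

For a numerical case, take Example 1 with $\kappa\approx0.0193$ and a common standard $t\approx6.0\%$, chosen so that $\ell=2\%$ and $u=25\%$. Give all members of a group the same first impression.

| | Base rate | Search rate | Hit rate | Marginal hit rate |
|---|---|---|---|---|
| White | 2.23% | 1% | 25% | 14.0% |
| Minority | 2.46% | 2% | 25% | 10.0% |

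The average hit rates correctly show no taste. The marginal hit rates differ by four points, and neither is near the true standard.

Cheap evidence does not remove the problem. By (6), the ratio of $(m_r-\ell)/(u-m_r)$ across groups is the inverse of the odds ratio of the $\sigma_r$, whatever $k$ may be.

## 5 Long Stops Separate Taste from Stereotype

So far priors have been accurate. An officer who overstates the odds of minority guilt by a constant factor will have a low minority hit rate, just as a prejudiced officer does. With information fixed in advance, the two cannot be told apart from decisions and outcomes (Hull, 2021; Bohren et al., 2025).

Investigation creates a difference between them. A stereotype changes where the officer starts. A taste changes the distance between her barriers. On the log-odds scale that distance is
$$w(t)=\log\operatorname{odds}(u(t))-\log\operatorname{odds}(\ell(t)).$$

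**Proposition 5.** *In Example 1, let the officer start from an arbitrary, possibly wrong, prior $\tilde p_r(W)\in(0,1)$. She updates by Bayes' rule and applies the rule of Proposition 3(i) to her own posterior. If she investigates each group with positive probability, then*
$$\lambda_r:=\lim_{s\to\infty}-\frac1s\log P_r(\tau>s)=\frac{\mu^2}{8}+\frac{\pi^2\mu^2}{2\,w(t_r)^2}. \tag{7}$$
*Equal standards imply $\lambda_1=\lambda_0$. If $t_0,t_1\le1/2$, then $t_1<t_0$ if and only if $\lambda_1>\lambda_0$.*

**Proof.** See Appendix A.6. ∎

The rate $\lambda_r$ depends on neither the true risks nor the officer's beliefs about them. The comparison uses no outcomes and allows searches on sight. It does rely on Brownian evidence, and on $\mu$ and $c$ being the same for both groups.

## 6 Empirical Illustration

I apply (4) to the hit rates for high-discretion searches by the Washington State Patrol reported in CF's Table 5. The calculation treats the agency as a single officer and ignores covariates and sampling error. It shows the scale of $K$ and is not a new estimate.

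| Legalization era | Group | $h_1$ | $h_0$ | Bound, $K=1$ | Bound, $K=1.25$ | $K$ at which bound is zero |
|---|---|---|---|---|---|---|
| Before | Black | 58.9% | 68.0% | 13% | 6% | 1.48 |
| Before | Hispanic | 44.9% | 68.0% | 34% | 29% | 2.61 |
| After | Black | 52.5% | 61.7% | 15% | 7% | 1.46 |
| After | Hispanic | 40.3% | 61.7% | 35% | 28% | 2.39 |

The Hispanic bound stays positive if a single clue can double the odds of guilt. The Black bound requires finer evidence.

The two approaches disagree about contexts in which the minority hit rate is the *higher* one. CF's assumptions count these as evidence of profiling, and they carry about a fifth of the weight in its Black–White comparison. Under the conditions of Proposition 3(ii), they indicate a stricter standard for searching minorities and contribute nothing to $\theta_T$.

## 7 Discussion

### 7.1 Related Work

The two-barrier rule in Proposition 3(i) is classical (Wald, 1947; Arrow et al., 1949; Shiryaev, 1978). Its link to static information costs is due to Morris and Strack (2019). The invariance of the barriers to the prior is the property of locally invariant posteriors studied by Caplin et al. (2022). I include a short proof because the later formulas need (5).

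Anwar and Fang (2015) use continuous learning to make every released prisoner marginal. Knowles et al. (2001) reach a similar conclusion through equilibrium. The equality $h_r=u(t_r)$ is in the same spirit. Propositions 2 and 3 go on to quantify the searches caused by race. Proposition 4 shows that, in a model of this kind, the instrument-based test is the one that fails.

Canay et al. (2024) show that marginal outcome differences can have either sign when a judge's threshold varies with non-race characteristics. In Proposition 4 the officer's preferences do not vary with those characteristics, and she makes no prediction errors. The failure comes from optimal stopping, and (6) gives its sign and size.

The law of $B$ in Proposition 1 is a surrogate value of the kind used in costly inspection problems (Whittle, 1980; Chawla et al., 2024). The construction in part (iii) is assembled from single boxes with optional inspection (Doval, 2018). The proof of part (i) is a lattice argument in the manner of Topkis (1978). My addition is the exact description of the joint law with guilt, and its consequence for testing.

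Bartoš et al. (2016), Fosgerau et al. (2023), and Echenique and Li (2022) study how costly attention produces discrimination. Martin and Marx (2022) give a test of prejudice that is robust to what the decision-maker learns. It uses the outcomes of rejected as well as accepted individuals, so it does not conflict with Corollary 1.

Separating a starting point from the distance between barriers is standard in diffusion models of choice, including work on race (Pleskac et al., 2018). Proposition 5 ties that distance to taste through optimality, with no model for the starting point.

### 7.2 Future Work

The positive results apply to one officer, or to officers who share standards. Pooling officers with different barriers can bring inframarginality back. The gradual model can be checked, since it implies that an officer's hit rate on investigated stops varies with neither the first impression nor the length of the investigation. I have not carried out that check, or developed inference for the tail rate in (7). Both need records of when searches occur within stops.

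## 8 Conclusion

A Bayesian officer who investigates has a canonical belief, and the cost of her investigation determines how far it is from calibrated. What outcomes reveal about her standards depends on how evidence reaches her. If it arrives free and in advance, marginal hit rates are informative. If it arrives gradually at a common cost and nobody is searched on sight, average hit rates are informative and marginal ones can mislead. If it may arrive in any manner, then under the conditions of Corollary 1 neither can establish bias.

## A Proofs

I use throughout the optional sampling identity $E_r[G\,1_A]=E_r[M^r_T\,1_A]$, for a stopping time $T$ and an event $A\in\mathcal F_T$ on which $T$ is finite.

### A.1 Proof of Proposition 1

**Part (i).** Describe a policy by its search time $\alpha$ and its release time $\zeta$. These are stopping times, and exactly one of them is finite.

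Let $(\alpha,\zeta)$ be optimal at $t$, and let $(\alpha',\zeta')$ be optimal at $t'>t$. Denote their decisions by $D,D'$ and their durations by $\tau,\tau'$. Both have finite expected cost, because immediate release earns zero.

The pairs
$$(\alpha\wedge\alpha',\ \zeta\vee\zeta')\qquad\text{and}\qquad(\alpha\vee\alpha',\ \zeta\wedge\zeta')$$
are also policies, with decisions $D\vee D'$ and $D\wedge D'$. If $D=D'$, their durations are $\tau\wedge\tau'$ and $\tau\vee\tau'$ in some order. If $D\ne D'$, the first stops when the searching policy stops, and the second when the releasing policy stops. On every path, then, the total cost is $C_\tau+C_{\tau'}$.

Use the first new policy at $t$ and the second at $t'$. The sum of the two payoffs changes by
$$E\big[\{(G-t)-(G-t')\}1\{D'>D\}\big]=(t'-t)\,P(D'>D).$$
Optimality forces $D'\le D$ almost surely.

Choose an optimal decision $D_x$ for each rational $x\in(0,1)$. Put $B=\sup\{x:D_x=1\}$, with $\sup\emptyset=0$, and let $D$ be optimal at $t$. Outside a null set, the following two implications hold. If $B>t$, then $D_x=1$ for some $x>t$, so $D=1$. If $D=1$, then $D_x=1$ for all $x<t$, so $B\ge t$. These inequalities at rational standards also determine $B$ almost surely.

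**Part (ii).** Let $v(t)$ be the supremum of (2), for $t\in[0,1]$. It is a supremum of affine functions with slopes in $[-1,0]$, so it is convex and Lipschitz. Also $v(0)=E[G]$ and $v(1)=0$.

An optimal policy at $t$ supplies the subgradient $-P(D=1)$. By part (i), $v'(t)=-P(B>t)$ almost everywhere. Integrating from $t$ to $1$ gives
$$v(t)=E(B-t)_+ .$$
At $t=0$ this says $E[B]=E[G]$.

For an optimal policy, part (i) gives $(B-t)_+=(B-t)D$. Comparing with $v(t)=E[(G-t)D]-E[C_\tau]$ yields $E[(G-B)D]=E[C_\tau]$.

When $t$ is not an atom of $B$, we have $D=1\{B>t\}$, which proves the inequality in (3). It extends to all $t$ by right-continuity. Finally, $E[G\mid B]=B$ holds exactly when the signed measure $A\mapsto E[(G-B)1\{B\in A\}]$ is zero. Its total mass is zero, so this happens exactly when it vanishes on $(t,1]$ for every non-atom $t\in(0,1)$.

**Part (iii).** Given a law that satisfies (3), define
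$$\nu_1(A)=E\big[G(1-B)1\{B\in A\}\big],\qquad \nu_0(A)=E\big[(1-G)B\,1\{B\in A\}\big].$$
Since $G(1-B)-(1-G)B=G-B$, condition (3) says that these measures have equal mass and that $\nu_1$ stochastically dominates $\nu_0$. The quantile coupling gives a finite measure $\gamma(da,db)$ on $\{a\le b\}$ with marginals $\nu_0$ and $\nu_1$. Because $\nu_0\{0\}=\nu_1\{1\}=0$, it is concentrated on $0<a\le b<1$.

Build a population of stops with types $(a,b)$. Guilty stops have measure $\gamma(da,db)/(1-b)$, and innocent stops have measure $\gamma(da,db)/a$. Add the masses $P(G=B=1)$ and $P(G=B=0)$ as guilty and innocent stops whose status is revealed at time zero.

Label a guilty stop of type $(a,b)$ by $b$, an innocent one by $a$, and the added stops by $1$ and $0$. By the definitions of $\nu_0$ and $\nu_1$, guilt and the label have the prescribed joint law. In particular the total mass is one. It remains to make the label the canonical belief.

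The officer sees the type at time zero, so her posterior is $p=a/(1+a-b)$. She learns nothing more until time
$$\delta=p(1-b)=(1-p)a,$$
when $G$ is revealed. With $C_s=s$, she has three undominated options:

- releasing at once earns $0$;
- searching at once earns $p-t$;
- waiting until $\delta$, and searching if $G=1$, earns $p(1-t)-\delta=p(b-t)$.

Waiting beats releasing exactly when $t<b$. Waiting exceeds searching at once by $(1-p)(t-a)$. So she searches at once for $t<a$, waits for $a<t<b$, and releases for $t>b$. The canonical belief is therefore $b$ if the motorist is guilty and $a$ if he is innocent. For the added stops it is $1$ and $0$. ∎

### A.2 Proof of Corollary 1

Choose $\bar p$ strictly between the largest search rate and the smallest hit rate. Set $q_{r,J+1}=1$ and $g_{r,J+1}=\bar p$.

Divide race $r$ into cells $j=1,\dots,J+1$. Cell $j$ has mass $q_{rj}-q_{r,j-1}$, of which $g_{rj}-g_{r,j-1}$ is guilty. This is feasible for $j\le J$ by hypothesis. It is feasible for the last cell because $\bar p\,q_{rJ}<g_{rJ}<\bar p$, so that $0<\bar p-g_{rJ}<1-q_{rJ}$.

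Put $B=\bar p+\varepsilon(J+1-j)$ on cell $j\le J$. On the last cell put $B=\bar p-\varepsilon\beta_r$, where $\beta_r>0$ is chosen so that $E_r[B]=\bar p$. For small $\varepsilon>0$, all values lie in $(0,1)$. The expectation of $G-B$ over the first $j\le J$ cells is at least
$$q_{rj}(h_{rj}-\bar p-\varepsilon J)>0 .$$
Thus (3) holds for each race, and the construction of Proposition 1(iii) applies.

Give officer $j$ the standard $\bar p+\varepsilon(J+\tfrac12-j)$ for both races. She searches exactly the first $j$ cells, which reproduces the table. In the construction, the posterior $p$ and the delay $\delta$ are the same functions of the type for both races. One policy is therefore optimal for both, and $\theta=0$. ∎

### A.3 Proof of Proposition 2

I first show that $\theta\ge1-h_1/u_0$.

If $u_1\ge u_0$, then $h_1\ge u_1\ge u_0$ and there is nothing to prove. Otherwise let $T=\inf\{s:M^1_s\ge u_0\}$, so that $T\ge T_1$. The event $A=\{T_1\le\zeta_1,\ T<\infty\}$ belongs to $\mathcal F_T$.

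A search under the White perception requires $M^0$ to reach $u_0$. By (a), it then requires $T<\infty$. So $A$ contains every minority stop that is searched under both perceptions, and
$$u_0(1-\theta)q_1\le u_0P_1(A)\le E_1[G\,1_A]\le h_1q_1 .$$

Next, $h_0$ is the mean of $M^0_{T_0}$ over White searches. By (b), $\operatorname{odds}(h_0)\le K\operatorname{odds}(u_0)$. Hence $1/u_0\le1+K(1-h_0)/h_0$, which gives (4). ∎

### A.4 Proof of Proposition 3

**Part (i).** An antiderivative $\Lambda$ of $k$ is a continuously differentiable increasing bijection from $(0,1)$ to $\mathbb R$. The first equation in (5) says that $\ell=\Lambda^{-1}(x)$ and $u=\Lambda^{-1}(x+1)$ for some $x$. The second becomes
$$t=\int_x^{x+1}\Lambda^{-1}(y)\,dy .$$
The right side has derivative $u-\ell>0$ in $x$, with limits $0$ and $1$. So the solution is unique and continuously differentiable in $t$, and
$$k(\ell)\,\ell'=k(u)\,u'=\frac1{u-\ell}. \tag{8}$$

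Define $\phi(p)=\int_\ell^u(p-y)_+\,k(y)\,dy$. By (5) and Jensen's inequality, $\phi(p)\ge(p-t)_+$, with equality outside $(\ell,u)$. The derivative $\phi'$ is Lipschitz and lies in $[0,1]$, and $\phi''=k\,1_{(\ell,u)}$ almost everywhere.

Apply the Itô–Tanaka formula. The stochastic integral has mean zero, because $M$ and $\phi'$ are bounded. Every policy therefore satisfies
$$E[(G-t)D-C_\tau]\le E[\phi(M_\tau)-C_\tau]\le E[\phi(M_0)].$$
The stated rule stops in finite time because $M\to G$, and it attains both equalities.

Given $M_0=p$, optional sampling shows that the rule searches with probability $\psi(p,t)$. This equals $0$ for $p\le\ell$, equals $1$ for $p\ge u$, and equals $(p-\ell)/(u-\ell)$ in between. The search rate is thus continuous in $t$, so $B$ has no atom in $(0,1)$. By Proposition 1(i), the optimal decision is unique.

**Part (ii).** By continuity, every search occurs at $M^r=u(t_r)$. Hence $h_r=u(t_r)$.

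If $t_1\ge t_0$, every searched minority motorist has $B(1)\ge t_0$, so $\theta_T=0$. If $t_1<t_0$, let $D'$ be the optimal decision under $P_1$ at standard $t_0$. Then $D'\le D$, and $D'=1$ only at a posterior of at least $u(t_0)=h_0$. So
$$h_0(1-\theta_T)q_1=h_0P_1(D'=1)\le E_1[GD']\le E_1[GD]=h_1q_1 .$$

**Part (iii).** When $M^0=M^1$, race affects the decision only through the standard, so $\theta=\theta_T$. A path that reaches $u(t_0)$ before $\ell(t_0)$ also reaches $u(t_1)$ before $\ell(t_1)$. This rules out anti-White bias.

The always-searched motorists are then those searched at standard $t_0$. In both groups the posterior starts at or below $u(t_0)$, so their hit rate is $u(t_0)$ in both.

**Part (iv).** For each $\kappa>0$, choose $t_r$ so that $u(t_r)=h_r$. The lower barrier $\ell_r$ solves
$$\kappa\int_{\ell_r}^{h_r}\frac{dp}{p^2(1-p)^2}=1 .$$
It rises continuously from $0$ to $h_r$ as $\kappa$ runs from $0$ to $\infty$.

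Give every motorist of race $r$ a first impression that carries risk $p_r=\ell_r+q_r(h_r-\ell_r)$ under either perception. This reproduces the four rates and satisfies the conditions of (iii). Moreover
$$1-\theta=\frac{(p_1-\ell_0)_+}{q_1(h_0-\ell_0)}.$$
This is continuous in $\kappa$ and tends to $h_1/h_0$ as $\kappa\to0$. It is zero once $\ell_0\ge h_1$. The intermediate value theorem completes the proof. ∎

### A.5 Proof of Proposition 4

Given $M_0=p$, the search probability is $\psi(p,t)$, and the probability of a hit is $\max(p,u)\,\psi(p,t)$. Both are locally Lipschitz in $t$, uniformly in $p$. Their derivatives vanish for $p\notin[\ell,u]$. For $p\in(\ell,u)$,
$$\partial_t\psi=-\frac{(1-\psi)\ell'+\psi u'}{u-\ell},\qquad \partial_t(u\psi)=-\frac{u(1-\psi)\ell'+\ell\psi u'}{u-\ell}.$$

There are no atoms at the barriers, so dominated convergence permits differentiation under the expectation. The mean of $\psi$ over investigated stops is $\sigma_r\in(0,1)$. Therefore
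$$m_r=\frac{u(1-\sigma_r)\ell'+\ell\,\sigma_ru'}{(1-\sigma_r)\ell'+\sigma_ru'} .$$
By (8), $\ell'/u'=k(u)/k(\ell)$, which gives (6). The left side of (6) increases in $m_r$, and the right side decreases in $\sigma_r$. The remaining claims follow. ∎

### A.6 Proof of Proposition 5

The officer's log-odds equal her prior log-odds plus $L_s=\mu X_s-\mu^2s/2$. Given $(R,W,G)$, the process $L$ is Brownian with variance rate $\mu^2$ and drift $\pm\mu^2/2$. On an investigated stop she starts at some distance $x\in(0,w)$ above the lower barrier, where $w=w(t_r)$.

By Girsanov's theorem, the law of $L$ up to time $s$ has density $\exp(\pm L_s/2-\mu^2s/8)$ with respect to the driftless law. On $\{\tau>s\}$ we have $|L_s|\le w$. So $P(\tau>s\mid R,W,G)$ lies within a factor $e^{\pm w/2}$ of
$$e^{-\mu^2s/8}\sum_{n\text{ odd}}\frac4{n\pi}\sin\frac{n\pi x}{w}\,\exp\Big(-\frac{n^2\pi^2\mu^2s}{2w^2}\Big).$$
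The series is the classical probability that driftless Brownian motion stays in the interval until time $s$.

Multiplied by $\exp\{\pi^2\mu^2s/(2w^2)\}$, the series converges uniformly in $x$ to $(4/\pi)\sin(\pi x/w)$. This limit has a positive expectation over investigated stops. Taking expectations and logarithms proves (7).

Finally, (8) and $k(p)=\kappa/\{p^2(1-p)^2\}$ give
$$w'(t)=\frac{u(1-u)-\ell(1-\ell)}{\kappa(u-\ell)}=\frac{1-u-\ell}{\kappa}.$$
The function $k$ is symmetric about $1/2$, so $\ell+u=1$ at $t=1/2$. Since $\ell+u$ is strictly increasing in $t$, the width $w$ is strictly increasing on $(0,1/2]$. ∎

## References

Anwar, S. and H. Fang (2006). An alternative test of racial prejudice in motor vehicle searches. *American Economic Review*.

Anwar, S. and H. Fang (2015). Testing for racial prejudice in the parole board release process. *Journal of Legal Studies*.

Arnold, D., W. Dobbie, and C. Yang (2018). Racial bias in bail decisions. *Quarterly Journal of Economics*.

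Arrow, K., D. Blackwell, and M. Girshick (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica*.

Ayres, I. (2002). Outcome tests of racial disparities in police practices. *Justice Research and Policy*.

Bartoš, V., M. Bauer, J. Chytilová, and F. Matějka (2016). Attention discrimination. *American Economic Review*.

Bohren, J. A., K. Haggag, A. Imas, and D. Pope (2025). Inaccurate statistical discrimination: An identification problem. *Review of Economics and Statistics*.

Canay, I., M. Mogstad, and J. Mountjoy (2024). On the use of outcome tests for detecting bias in decision making. *Review of Economic Studies*.

Caplin, A., M. Dean, and J. Leahy (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. *Journal of Political Economy*.

CF. The source article, which develops a nonparametric causal framework for the outcome test and applies it to the Washington State Patrol. Its author and title were not given in my copy.

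Chawla, S., D. Christou, A. Harlev, and Z. Scully (2024). Combinatorial selection with costly information. arXiv:2412.03860.

Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory*.

Echenique, F. and A. Li (2022). Rationally inattentive statistical discrimination: Arrow meets Phelps. arXiv:2212.08219.

Fosgerau, M., R. Sethi, and J. Weibull (2023). Equilibrium screening and categorical inequality. *American Economic Journal: Microeconomics*.

Hull, P. (2021). What marginal outcome tests can tell us about racially biased decision-making. NBER working paper.

Knowles, J., N. Persico, and P. Todd (2001). Racial bias in motor vehicle searches. *Journal of Political Economy*.

Knox, D., W. Lowe, and J. Mummolo (2020). Administrative records mask racially biased policing. *American Political Science Review*.

Martin, D. and P. Marx (2022). A robust test of prejudice for discrimination experiments. *Management Science*.

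Marx, P. (2022). An absolute test of racial prejudice. *Journal of Law, Economics, and Organization*.

Morris, S. and P. Strack (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Pleskac, T., J. Cesario, and D. Johnson (2018). How race affects evidence accumulation during the decision to shoot. *Psychonomic Bulletin & Review*.

Shiryaev, A. (1978). *Optimal Stopping Rules*. Springer.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research*.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Wald, A. (1947). *Sequential Analysis*. Wiley.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*.
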